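\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\HS}{\mathcal{HS}}

\title{Low-rank Approximation of Linear Maps in a Scale of Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\'eas and Herzet gave the best rank-$k$ solution of $Y\approx MX$ in a Hilbert--Schmidt norm weighted by an operator $K$. This solution changes with the weight. We determine the rank that a single operator needs in order to match the optimal rank-$k$ error for all the weights $K^s$, $0\le s\le 1$, at once. If $K$ has condition number $\kappa$, the worst-case answer is
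$(1+o(1))\,k\sqrt{\log\kappa/(2\pi)}$
as $\kappa\to\infty$, uniformly in $k$. For several commuting weights, the square roots multiply. If the rank $r\ge k$ is prescribed instead, the worst-case loss in accuracy has exact order $\kappa^{1/(4\lfloor r/k\rfloor^2)}$. For a compact weight of infinite rank, no bound independent of the data exists.
\end{abstract}

\section{Introduction}

Consider two Hilbert--Schmidt operators $X,Y:\U\to\V$ between real separable Hilbert spaces, and write $\B_k$ for the set of bounded operators on $\V$ of rank at most $k$. A \emph{weight} is a bounded, self-adjoint, positive semidefinite operator $W$ on $\V$, and we put $\|A\|_W=\|W^{1/2}A\|_{\HS}$. Low-rank dynamic mode decomposition (DMD) fits a linear model to the snapshots $X,Y$ through the problem
\begin{equation}\label{eq:prob}
e_k(W)=\inf_{M\in\B_k}\|Y-MX\|_W .
\end{equation}
H\'eas and Herzet \cite{HH} give a closed-form solution for $W=I$, and extend it to an energy norm $W=K$. The two solutions differ. Yet a reduced model is usually built once and then assessed in several norms, for instance $L^2$, $H^1$ and the fractional norms between them. We ask how far their result can be made independent of the weight.

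For one weight, problem \eqref{eq:prob} is well understood, both for matrices \cite{FT,HHdmd} and for operators \cite{HH,CL}. The choice of the norm is a classical issue in proper orthogonal decomposition (POD) \cite{KV}. Identities and bounds are known for the error, in a second norm, of a decomposition computed in a first one \cite{Singler,LS,AN}. Multi-criteria principal component analysis balances finitely many quadratic losses by semidefinite programming \cite{Samadi,Tanti}. For parameter-dependent matrices, one random sketch can serve all parameters when the approximant is allowed to vary with them \cite{KL}. To our knowledge, the rank that one fixed approximant needs on a whole scale of norms has not been determined. Combining the closed forms at $N$ equally spaced exponents gives an operator of rank $Nk$ that loses a factor at most $\kappa^{1/(4N)}$ on the scale $K^s$. This suggests a rank of order $k\log\kappa$.

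In this work, we show that the true order is $k\sqrt{\log\kappa}$, that no accuracy need be lost at this rank, and that the sharp constant is $1/\sqrt{2\pi}$. We also show that the optimal exponent of the loss at rank $Nk$ is $1/(4N^2)$. Both lower bounds come from a diagonal example with a Gaussian profile. The main step is to prove that no data are asymptotically worse than this example.

\section{Problem Statement and Solution}

After fixing the notations, we formulate the simultaneous version of \eqref{eq:prob} and state matching lower and upper bounds for it.

\subsection{Notations}

Logarithms are natural, $\preceq$ is the order of self-adjoint operators, and projectors are orthogonal unless stated otherwise. For a positive semidefinite matrix $G$, let $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ be its eigenvalues, completed by zeros, and let $\Lambda_k(G)=\sum_{i\le k}\lambda_i(G)$.

Except in Remark~\ref{rem:inf}, we assume that $X$ has finite rank. This holds as soon as one of the two spaces has finite dimension, and it makes the pseudo-inverse $X^\dagger$ bounded. Let $\R\subseteq\U$ be the range of $X^*$ and let $Z=YX^\dagger X$. For a weight $W$ and a projector $\Pi$ onto a subspace of $\R$, put
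\[
G_W=Z^*WZ,\qquad M_\Pi=Y\,\Pi\,X^\dagger .
\]
We regard $G_W$ as a matrix on $\R$. For invertible $W$, the solution of \cite{HH} is $M_\Pi$, where $\Pi$ projects onto $k$ leading eigenvectors of $G_W$.

\subsection{Optimization Problem}

Let $K_1,\dots,K_d$ be commuting weights with
\begin{equation}\label{eq:K}
I\preceq K_i\preceq\kappa_iI,\qquad\kappa_i>1,
\end{equation}
and let $K^s=K_1^{s_1}\cdots K_d^{s_d}$. The main case is $d=1$, where we drop the index. We say that $M$ has \emph{loss at most $\rho$} if
\begin{equation}\label{eq:loss}
\|Y-MX\|_{K^s}\le\rho\;e_k(K^s)\qquad\text{for all }s\in[0,1]^d,
\end{equation}
and that it is \emph{lossless} if \eqref{eq:loss} holds with $\rho=1$. Multiplying a weight by a positive number does not affect \eqref{eq:loss}, so \eqref{eq:K} only bounds the condition numbers.

We study two worst-case quantities, taken over all spaces, all data $X,Y$ and all weights satisfying \eqref{eq:K}:
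\begin{itemize}
\item $R_k$, the least $r$ such that $\B_r$ always contains a lossless operator;
\item $\rho_{k,r}$, the infimum of the $\rho\ge1$ such that $\B_r$ always contains an operator with loss at most $\rho$.
\end{itemize}

\subsection{Optimal Rank and Optimal Loss}

Our main result is the following. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{th:rank}
For all $k,d\ge1$ and $\delta>0$,
\[
k\prod_{i=1}^d\sqrt{\frac{\log\kappa_i}{2\pi}}
\;\le\;R_k\;\le\;
e^{\delta}k\prod_{i=1}^d\Big(2+\sqrt{\frac{\log\kappa_i}{2\pi}}\Big)
+\Big[2(d+1)\prod_{i=1}^d\Big(1+\sqrt{\frac{d\log\kappa_i}{\delta}}\Big)\Big]^{1/2}.
\]
Consequently, for fixed $d$ and uniformly in $k$,
\[
R_k=(1+o(1))\;k\prod_{i=1}^d\sqrt{\frac{\log\kappa_i}{2\pi}}
\qquad\text{as }\min_i\kappa_i\to\infty .
\]
\end{theorem}

For example, with $d=1$ and $\kappa=10^{16}$, the choice $\delta=0.12$ gives $2.42\,k\le R_k\le5k+8$. The next theorem describes what happens at a prescribed rank.

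\begin{theorem}\label{th:loss}
Let $d=1$, $r\ge k\ge1$ and $N=\lfloor r/k\rfloor$. Then
\[
\frac{\kappa^{1/(2N^2)}-1}{2(r+1)}\;\le\;\rho_{k,r}^2\;\le\;\kappa^{1/(2N^2)} .
\]
The upper bound is achieved by $M_\Pi$, where $\Pi$ projects onto the span of $k$ leading eigenvectors of each of $N$ matrices $G_{K^s}$, at exponents that depend on the data. Moreover, $\rho_{k,r}\le\rho$ implies
\begin{equation}\label{eq:anyrho}
r\ge k\sqrt{\frac{\log\kappa}{8\log(1+4\rho^2)}} .
\end{equation}
\end{theorem}

By \eqref{eq:anyrho}, accepting a constant loss, however large, does not change the order $k\sqrt{\log\kappa}$. The last theorem shows that both the bound on the condition number and the structure of a scale are needed.

\begin{theorem}\label{th:limits}
\textup{(a)} Let $K$ be any compact weight of infinite rank, and put $K^0=I$. For all $r\ge1$ and $\rho\ge1$, there are $X,Y$ of rank $r+1$ such that every $M\in\B_r$ satisfies $\|Y-MX\|_{K^s}>\rho\,e_1(K^s)$ for some $s\in[0,1]$.

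\textup{(b)} Let $r\ge k$, and let $M_r^\star$ be the closed-form solution of rank $r$ for the weight $I$. Then
\[
\|Y-M_r^\star X\|_W^2\le\max(1,\kappa k/r)\,e_k(W)^2
\qquad\text{whenever }I\preceq W\preceq\kappa I .
\]
For $X=Y=I$ on $\mathbb{R}^{r+k}$, no $M\in\B_r$ achieves a factor below $\kappa k/r$ for all these $W$. The lossless rank for this larger family is therefore exactly $\lceil\kappa k\rceil$.
\end{theorem}

\begin{remark}[A Fixed Exponent]
Theorem~\ref{th:rank} cannot be obtained by raising the rank in the closed form for a fixed weight $K^{s_0}$. Let $s_0\le1/2$ and $0<\theta<1$, and take
\[
X=I,\qquad K=\diag(I_r,\kappa I_k),\qquad Y=K^{-s_0/2}\diag(I_r,\theta I_k).
\]
The closed form of rank $r$ discards the last $k$ coordinates. Its squared error at $s=1$ is at least $\theta^2k\sqrt\kappa$, while $e_k(K)^2\le r$. For $s_0>1/2$, use $K=\diag(\kappa I_r,I_k)$ and test at $s=0$. This strategy thus needs $r\ge k\sqrt\kappa$ to be lossless.
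\end{remark}

\begin{remark}[Data of Infinite Rank]\label{rem:inf}
If $X$ has infinite rank, the closed form may be unbounded \cite{CL}. Our upper bounds in Theorems~\ref{th:rank} and~\ref{th:loss} then hold with an arbitrarily small additive error in \eqref{eq:loss}. Indeed, let $\Pi_n$ project onto the first $n$ right singular vectors of $X$, and apply the theorems to $X_n=X\Pi_n$. The resulting operator satisfies $MX=MX_n$. Replacing $X$ by $X_n$ increases $e_k(W)$ by at most $\|Z-Z\Pi_n\|_W$, which tends to zero uniformly on the scale.
\end{remark}

\section{DMD Particularizations}

\subsection{Low-rank DMD in Sobolev Norms}

The lower bound does not need an artificial weight. Let $\V\subset L^2(0,\pi)$ consist of the cosine polynomials of degree at most $p\ge k$, and let $K=I-\mathrm{d}^2/\mathrm{d}x^2$. Then $K^s$ defines the spectral $H^s$ norm and $\kappa=1+p^2$. Since $1+(n+k)^2\le(1+k)^2(1+n^2)$, each point of $[0,\log\kappa]$ is within $2\log(1+k)$ of at least $k$ eigenvalues of $\log K$. Inequality \eqref{eq:lower} below therefore applies with $\varepsilon=2\log(1+k)/\sqrt{\log\kappa}$. For fixed $k$ and $p\to\infty$, the rank needed to be lossless in all the $H^s$ norms, $0\le s\le1$, is
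\[
(1+o(1))\,k\sqrt{(\log p)/\pi}
\]
for the worst data.

\subsection{Kernel-Based DMD}

Let $\V$ be the feature space of the kernel $(c_0+\langle x,y\rangle)^p$, and let $c_1>c_0>0$. Let $K$ multiply the component of degree $j$ by $(c_1/c_0)^{p-j}$. Applying $K^{s/2}$ to the features changes the offset of the kernel to $c_0^{1-s}c_1^s$. Here $\log\kappa=p\log(c_1/c_0)$. Theorem~\ref{th:rank} gives an operator $M$ of rank $O\big(k+k\sqrt{p\log(c_1/c_0)}\big)$ whose conjugates $K^{s/2}MK^{-s/2}$ are at least as accurate as optimal rank-$k$ kernel DMD, for every offset in $[c_0,c_1]$. All these models have the same eigenvalues.

\subsection{Continuous DMD and POD}

The theorems apply when $\U$ is an $L^2$ space and $\V=\mathbb{R}^n$, with upper bounds independent of $n$ and of the measure. If $X=Y$, then $e_k(W)$ is the error of POD with $k$ modes in the inner product given by $W$, and $M_\Pi$ is an oblique projector. One such projector of rank at most $R_k$ thus matches POD in every norm of the scale. Our examples have $X=Y$, so this rank cannot be lowered. The lower bounds concern a single operator, and say nothing about a basis onto which one projects differently in each norm.

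\section{Proofs of the Theorems}\label{sec:proofs}

We rescale the exponents. Let
\[
\ell_i=\sqrt{\log\kappa_i},\qquad
\Omega=\prod_{i=1}^d[0,\ell_i],\qquad
H_i=\frac{\log K_i}{\ell_i},\qquad
W_t=\exp\Big(\sum_{i=1}^dt_iH_i\Big),
\]
and write $G_t=G_{W_t}$. The scale is $\{W_t:t\in\Omega\}$, and the joint spectrum of the $H_i$ lies in the same box $\Omega$. We will use the elementary inequality
\begin{equation}\label{eq:minty}
\langle x-x',t-t'\rangle\le\Big|\frac{x+t}2-\frac{x'+t'}2\Big|^2,
\qquad x,x',t,t'\in\mathbb{R}^d .
\end{equation}
The change of variables in \eqref{eq:minty} is that of Minty \cite{Minty}.

\subsection{Two Standard Facts}

The first fact restates the closed form of \cite{HH}. The second is the interpolation inequality of Hilbert scales \cite{KP}.

\begin{lemma}\label{lem:proj}
For a projector $\Pi$ onto a subspace of $\R$,
\[
\|Y-M_\Pi X\|_W^2=\|Y(I-\Pi)\|_W^2=\|Y\|_W^2-\tr(\Pi G_W).
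\]
For each $M\in\B_r$, there is such a $\Pi$ of rank at most $r$ with $\|Y-M_\Pi X\|_W\le\|Y-MX\|_W$ for all weights $W$. In particular, $e_k(W)^2=\|Y\|_W^2-\Lambda_k(G_W)$.
\end{lemma}

\begin{proof}
Since $X^\dagger X$ projects onto $\R$, we have $M_\Pi X=Y\Pi=Z\Pi$, which gives the identities. Given $M$, let $\Pi$ project onto the range of $X^*M^*$. Then $Y(I-\Pi)=(Y-MX)(I-\Pi)$, which gives the inequality. The last statement follows from Ky Fan's maximum principle.
\end{proof}

A lossless operator therefore exists in $\B_r$ if and only if some projector $\Pi$ on $\R$, of rank at most $r$, satisfies
\begin{equation}\label{eq:goal}
\tr(\Pi G_t)\ge\Lambda_k(G_t)\qquad\text{for all }t\in\Omega .
\end{equation}

\begin{lemma}\label{lem:convex}
Let $A\neq0$ be a Hilbert--Schmidt operator with values in $\V$. The function $t\mapsto\log\|A\|_{W_t}^2$ is smooth and convex on $\mathbb{R}^d$, and its gradient lies in $\Omega$.
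\end{lemma}

\begin{proof}
By the spectral theorem, $\|A\|_{W_t}^2=\int_\Omega e^{\langle t,x\rangle}\,d\alpha(x)$ for a finite positive measure $\alpha\ne0$. The gradient and the Hessian of the logarithm are the mean and the covariance of the probability measure proportional to $e^{\langle t,x\rangle}d\alpha(x)$.
\end{proof}

\subsection{Lower Bounds in Theorems~\ref{th:rank} and~\ref{th:loss}}\label{sec:lower}

Take points $x_1,\dots,x_n\in\Omega$, with repetitions allowed. On $\U=\V=\mathbb{R}^n$, let
\[
W_t=\diag\big(e^{\langle t,x_j\rangle}\big),\qquad X=Y=\diag\big(e^{-|x_j|^2/4}\big).
\]
In finite dimension, every scale satisfying \eqref{eq:K} has this form in a suitable orthonormal basis. We have
\begin{equation}\label{eq:gauss}
e^{-|t|^2/2}\,G_t=\diag\big(e^{-|t-x_j|^2/2}\big).
\end{equation}

First, suppose that every $t\in\Omega$ is within distance $\varepsilon$ of at least $k$ of the points. If $\Pi$ satisfies \eqref{eq:goal}, then
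\[
\sum_{j=1}^n\Pi_{jj}\,e^{-|t-x_j|^2/2}\ge k\,e^{-\varepsilon^2/2}\qquad\text{for all }t\in\Omega .
\]
Integrate over $\Omega$. Each Gaussian has integral at most $(2\pi)^{d/2}$, and the $\Pi_{jj}$ are nonnegative with sum $\rank\Pi$. Hence
\begin{equation}\label{eq:lower}
\rank\Pi\ge e^{-\varepsilon^2/2}\,k\prod_{i=1}^d\frac{\ell_i}{\sqrt{2\pi}} .
\end{equation}
Since $\varepsilon$ can be made arbitrarily small, the lower bound of Theorem~\ref{th:rank} follows.

Second, let $d=1$, and let $N\ge1$ be any integer with $n=(N+1)k>r$. Take the points $j\ell/N$, $0\le j\le N$, each repeated $k$ times, and put $h=\ell^2/(2N^2)$. At $t=i\ell/N$, the $j$th block of \eqref{eq:gauss} is $e^{-h(i-j)^2}I_k$. In this normalization, keeping block $i$ shows that the optimal squared error is at most
\[
2k\sum_{j\ge1}e^{-hj}=\frac{2k}{e^h-1}.
\]
The squared error of $M_\Pi$ is at least the sum of the diagonal entries of $I-\Pi$ in block $i$. Suppose that $\rank\Pi\le r$ and that $M_\Pi$ has loss at most $\rho$. Summing over $i$ gives $n-r\le2n\rho^2/(e^h-1)$, that is,
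\begin{equation}\label{eq:lowerloss}
\rho^2\ge\Big(1-\frac rn\Big)\frac{e^h-1}{2}.
\end{equation}
By Lemma~\ref{lem:proj}, the same bound holds for every $M\in\B_r$. Here $e^h=\kappa^{1/(2N^2)}$. For $N=\lfloor r/k\rfloor$ we have $1-r/n\ge1/(r+1)$, which is the lower bound of Theorem~\ref{th:loss}. For $N=\lfloor2r/k\rfloor$ we have $1-r/n\ge1/2$ and $h\ge k^2\ell^2/(8r^2)$, which gives \eqref{eq:anyrho}. \qed

\subsection{Upper Bound in Theorem~\ref{th:rank}}

We may assume $Z\neq0$. Put
\[
\Theta=\prod_{i=1}^d\Big(2+\frac{\ell_i}{\sqrt{2\pi}}\Big).
\]
We first prove an inequality for the leading eigenvalues along the scale. We then use it to solve \eqref{eq:goal} with a positive contraction of trace at most $k\Theta$, and finally round this contraction to a projector.

\begin{lemma}\label{lem:key}
Let $A:\R\to\V$ be linear, and let $F_t=A^*W_tA$. For finitely many $t_a\in\Omega$ and $\mu_a\ge0$,
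\[
\sum_a\mu_aF_{t_a}\preceq I\qquad\Longrightarrow\qquad\sum_a\mu_a\,\lambda_1(F_{t_a})\le\Theta .
\]
\end{lemma}

When the $F_t$ are diagonal and $\sum_a\mu_aF_{t_a}=I$, the sum on the right is the Shtarkov sum of an exponential family \cite{Shtarkov}. The factor $(2\pi)^{-d/2}$ is familiar from its large-sample asymptotics \cite{Rissanen}. Here we need a bound for every family, including non-commuting matrices $F_t$.

\begin{proof}
Assume $A\ne0$. Let $\beta_a=\lambda_1(F_{t_a})>0$, let $v_a$ be a corresponding unit eigenvector, and put $m_a=\mu_a\beta_a$. Let $x_a$ be the gradient of $t\mapsto\log\langle v_a,F_tv_a\rangle$ at $t_a$. By Lemma~\ref{lem:convex}, $x_a\in\Omega$ and
$\langle v_a,F_{t_b}v_a\rangle\ge\beta_ae^{\langle x_a,t_b-t_a\rangle}$.
Testing the hypothesis on $v_a$ gives
\[
1\ge\sum_bm_b\,c_{ab},\qquad c_{ab}=\frac{\beta_a}{\beta_b}\,e^{\langle x_a,t_b-t_a\rangle}.
\]
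The eigenvalues cancel in the product $c_{ab}c_{ba}$. With $u_a=(x_a+t_a)/2\in\Omega$, inequality \eqref{eq:minty} yields
\[
\frac{c_{ab}+c_{ba}}2\ge\sqrt{c_{ab}c_{ba}}=e^{-\langle x_a-x_b,t_a-t_b\rangle/2}\ge e^{-|u_a-u_b|^2/2}.
\]
For finite signed measures, let $\mathcal{E}(\alpha,\alpha')=\iint e^{-|u-v|^2/2}\,d\alpha(u)\,d\alpha'(v)$. This form is positive semidefinite, because the Gaussian has a positive Fourier transform. Let $m$ be the measure with mass $m_a$ at $u_a$, and let $|m|=\sum_am_a$. The two last displays give
\begin{equation}\label{eq:energy}
\mathcal{E}(m,m)\le\sum_{a,b}m_am_b\,c_{ab}\le|m| .
\end{equation}

We compare $m$ with an explicit measure. On $[0,\ell]$, let $\nu_\ell$ be $(2\pi)^{-1/2}$ times Lebesgue measure, plus a mass $1/2$ at each endpoint. For $u\in[0,\ell]$,
\[
\int e^{-(u-v)^2/2}\,d\nu_\ell(v)=1+q(u)+q(\ell-u),\qquad
q(u)=\frac{e^{-u^2/2}}2-\frac1{\sqrt{2\pi}}\int_u^\infty e^{-w^2/2}\,dw .
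\]
We have $q(0)=0$. Since $(u+w)^2\ge u^2+w^2$ for $u,w\ge0$, we also have $0\le q(u)\le e^{-u^2/2}/2$. The integral above is thus at least $1$ on $[0,\ell]$, and by symmetry
\[
\mathcal{E}(\nu_\ell,\nu_\ell)=1+\frac{\ell}{\sqrt{2\pi}}+2\int q\,d\nu_\ell
\le1+\frac{\ell}{\sqrt{2\pi}}+2\Big(\frac14+\frac14\Big).
\]
The product measure $\nu=\nu_{\ell_1}\otimes\cdots\otimes\nu_{\ell_d}$ therefore satisfies $\mathcal{E}(m,\nu)\ge|m|$ and $\mathcal{E}(\nu,\nu)\le\Theta$. By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
|m|^2\le\mathcal{E}(m,\nu)^2\le\mathcal{E}(m,m)\,\mathcal{E}(\nu,\nu)\le|m|\,\Theta . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:frac}
There is a matrix $Q$ on $\R$ with $0\preceq Q\preceq I$ and $\tr Q\le k\Theta$, such that $\tr(QG_t)\ge\Lambda_k(G_t)$ for all $t\in\Omega$.
\end{lemma}

\begin{proof}
The set $\mathcal{F}=\{Q:0\preceq Q\preceq I,\ \tr Q\le k\Theta\}$ is convex and compact. By compactness, it suffices to treat finitely many points $t_a$. By the minimax theorem, it then suffices to prove that, for all $\mu_a\ge0$,
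\begin{equation}\label{eq:dual}
\sum_a\mu_a\Lambda_k(G_{t_a})\le\max_{Q\in\mathcal{F}}\tr(Q\bar G),
\qquad\text{where }\bar G=\sum_a\mu_aG_{t_a}.
\end{equation}
If $\rank\bar G\le k\Theta$, the right side is $\tr\bar G$ and \eqref{eq:dual} is clear. Otherwise, rescale the $\mu_a$ so that $\lambda_{\lceil k\Theta\rceil}(\bar G)=1$. The right side then equals $k\Theta+\tr(\bar G-I)_+$, where the subscript denotes the positive part.

Define $C=\max(\bar G,1)^{-1/2}$ by functional calculus. Then
\[
0\preceq C\preceq I,\qquad C\bar GC\preceq I,\qquad(I-C^2)\bar G=(\bar G-I)_+ .
\]
Any $G\succeq0$ is the sum of the positive semidefinite matrices $G^{1/2}C^2G^{1/2}$ and $G^{1/2}(I-C^2)G^{1/2}$. The first has the same eigenvalues as $CGC$. Since $\Lambda_k$ is subadditive,
\[
\Lambda_k(G)\le k\,\lambda_1(CGC)+\tr\big((I-C^2)G\big).
\]
Apply this to each $G_{t_a}$, multiply by $\mu_a$ and sum. Lemma~\ref{lem:key} with $A=ZC$ bounds the sum of the first terms by $k\Theta$. The second terms add up to $\tr(\bar G-I)_+$. This proves \eqref{eq:dual}.
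\end{proof}

It remains to round $Q$. We use Pataki's count of the fractional eigenvalues at an extreme point \cite{Pataki}, as is done for finitely many criteria in \cite{Tanti}. Convexity will reduce our continuum of constraints to a small number.

First, write $Q=Q_1+Q_2$, where $Q_1$ is the spectral part with eigenvalues at least $e^{-\delta}$. Let $\Pi_1$ project onto the range of $Q_1$, and let $Q'=e^\delta Q_2$. Then
\[
\Pi_1\succeq Q_1,\qquad0\preceq Q'\preceq I-\Pi_1,\qquad\rank\Pi_1+\tr Q'\le e^\delta k\Theta .
\]
If $ZQ'=0$, then $\Pi_1$ already satisfies \eqref{eq:goal}. Otherwise, Lemma~\ref{lem:convex} with $A=Z(Q')^{1/2}$ applies to $\varphi(t)=\log\tr(Q'G_t)$.

Second, divide $\Omega$ into at most
\[
J=\prod_{i=1}^d\big(1+\ell_i\sqrt{d/\delta}\big)
\]
boxes of diameter at most $\sqrt\delta$. The map $u(t)=(t+\nabla\varphi(t))/2$ sends $\Omega$ into itself. For each box that meets its image, choose a node $t_j\in\Omega$ with $u(t_j)$ in that box. Every $t\in\Omega$ then has a node with $|u(t)-u(t_j)|^2\le\delta$. Convexity and \eqref{eq:minty} give
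\begin{equation}\label{eq:tangent}
\varphi(t)\le\varphi(t_j)+\langle\nabla\varphi(t),t-t_j\rangle
\le\varphi(t_j)+\langle\nabla\varphi(t_j),t-t_j\rangle+\delta .
\end{equation}

Third, consider the matrices $Q''$ such that $0\preceq Q''\preceq I-\Pi_1$, $\tr Q''=\tr Q'$, and the function $t\mapsto\tr((Q''-Q')G_t)$ vanishes with its gradient at every node. They form a compact convex set that contains $Q'$ and involves at most $(d+1)J+1$ linear equations. Let $Q''$ be an extreme point, and let $f$ be the number of its eigenvalues in $(0,1)$. Then
\[
f(f+1)/2\le(d+1)J+1 .
\]
Otherwise, a nonzero symmetric matrix supported on these $f$ eigenvectors would solve the homogeneous equations, and we could both add and subtract a small multiple of it. It follows that $f\le\sqrt{2(d+1)J}$. The projector $\Pi_2$ onto the range of $Q''$ satisfies $\Pi_1\Pi_2=0$, $\Pi_2\succeq Q''$ and $\rank\Pi_2\le\tr Q'+f$.

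Finally, $\log\tr(Q''G_t)$ is convex by Lemma~\ref{lem:convex}, and it has the same tangent planes as $\varphi$ at the nodes. By \eqref{eq:tangent}, it is at least $\varphi-\delta$ on $\Omega$. Hence $\tr(\Pi_2G_t)\ge e^{-\delta}\tr(Q'G_t)=\tr(Q_2G_t)$. The projector $\Pi=\Pi_1+\Pi_2$ thus satisfies
\[
\tr(\Pi G_t)\ge\tr(QG_t)\ge\Lambda_k(G_t)\quad(t\in\Omega),\qquad
\rank\Pi\le e^\delta k\Theta+\sqrt{2(d+1)J}.
\]
This is the upper bound of Theorem~\ref{th:rank}. For fixed $d$ and $\delta$, we have $\sqrt J=o(\prod_i\ell_i)$ as $\min_i\ell_i\to\infty$. Letting $\delta\to0$ afterwards gives the asymptotic formula. \qed

\subsection{Upper Bound in Theorem~\ref{th:loss}}

The rate $N^{-2}$ is the classical one for polygonal approximation of convex functions \cite{Dudley,Rote}. We need a version with the exact constant.

If $e_k(W_t)$ vanishes for some $t$, the corresponding solution has zero error for all $t$. Otherwise, $\gamma(t)=\log e_k(W_t)^2$ is continuous by Lemma~\ref{lem:proj}. Put $a_t(x)=tx-\gamma(t)$ and $h_0=\ell^2/(2N^2)$. We claim that there are $t_1,\dots,t_N\in[0,\ell]$ such that
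\begin{equation}\label{eq:cover}
\max_{1\le j\le N}a_{t_j}(x)\ge a_t(x)-h_0\qquad\text{for all }x,t\in[0,\ell].
\end{equation}
By compactness of $[0,\ell]^N$, it is enough to prove this for $t$ in a finite set $T$, with any $h>h_0$ in place of $h_0$.

First, let $a=\max_{t\in T}a_t$. Since $a-a_t$ is convex, the sets
\[
I_t=\{x\in[0,\ell]:a(x)-a_t(x)<h\},\qquad t\in T,
\]
are relatively open intervals, and they cover $[0,\ell]$. Start from $x_0=0$. Given $x_{j-1}$, choose among the intervals containing it one, $I_{t_j}$, whose intersection with $[x_{j-1},\ell]$ is largest for inclusion. Stop if $\ell\in I_{t_j}$, and otherwise put $x_j=\sup I_{t_j}$. Then $x_j>x_{j-1}$, and no interval $I_t$ contains both points.

Second, suppose that the construction has not stopped after $N$ steps. For $0\le j\le N$, choose $\tau_j\in T$ with $a(x_j)=a_{\tau_j}(x_j)$. Since $x_j\in I_{\tau_j}$, we get
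\[
a_{\tau_j}(x_j)-a_{\tau_{j-1}}(x_j)\ge h,\qquad
a_{\tau_{j-1}}(x_{j-1})-a_{\tau_j}(x_{j-1})\ge h\qquad(1\le j\le N).
\]
Adding the two inequalities gives $(\tau_j-\tau_{j-1})(x_j-x_{j-1})\ge2h$. Both factors are then positive, and their average is at least $\sqrt{2h}$. Summing over $j$ gives $\ell\ge N\sqrt{2h}$, which contradicts $h>h_0$. So at most $N$ intervals cover $[0,\ell]$, and \eqref{eq:cover} follows.

Finally, let $\Pi$ project onto the span of $k$ leading eigenvectors of each $G_{t_j}$, so that $\rank\Pi\le Nk\le r$. We may assume $Y(I-\Pi)\ne0$. The function $\psi(t)=\log\|Y(I-\Pi)\|_{W_t}^2$ satisfies $\psi(t_j)\le\gamma(t_j)$. Given $t\in[0,\ell]$, let $x=\psi'(t)$, which lies in $[0,\ell]$ by Lemma~\ref{lem:convex}. Choose $j$ by \eqref{eq:cover}. Since $\psi$ is convex,
\[
\psi(t)\le\psi(t_j)+x(t-t_j)\le xt-a_{t_j}(x)\le xt-a_t(x)+h_0=\gamma(t)+h_0 .
\]
As $e^{h_0}=\kappa^{1/(2N^2)}$, the proof is complete. \qed

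\subsection{Proof of Theorem~\ref{th:limits}}

(a) Fix $h>0$. The positive eigenvalues of $K$ accumulate at zero. We can therefore choose orthonormal eigenvectors $v_0,\dots,v_r$ with eigenvalues $e^{b_j}$ such that $b_j-b_{j-1}\ge2rh$. Put
\[
c_0=0,\qquad c_j=c_{j-1}-(b_j-b_{j-1})\,\frac{j-1/2}{r}.
\]
Let $X=Y$ map the $j$th basis vector of $\mathbb{R}^{r+1}$ to $e^{c_j/2}v_j$, so that $G_{K^s}=\diag(e^{c_j+sb_j})$. At $s=i/r$, the logarithm of the ratio of entry $j$ to entry $j-1$ is $(b_j-b_{j-1})(i-j+1/2)/r$. It is at least $h$ for $j\le i$, and at most $-h$ for $j>i$. Entry $j$ is thus at most $e^{-h|i-j|}$ times entry $i$.

The argument leading to \eqref{eq:lowerloss} now applies with $k=1$ and $n=r+1$. It shows that an operator in $\B_r$ can have loss at most $\rho$ only if $\rho^2\ge(e^h-1)/(2(r+1))$. This fails for $h$ large.

(b) Let $\rho^2=\max(1,\kappa k/r)$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Z$. Write $M_r^\star=M_\Pi$, and let $M_P$ be optimal for $W$, with $\rank P\le k$. Consider
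\[
A=Z\big(\rho^2(I-P)-(I-\Pi)\big)Z^*,\qquad\tau=\sigma_{r+1}^2+\dots+\sigma_{r+k}^2 .
\]
Since $\rho\ge1$, the quadratic form of $A$ is nonnegative on the kernel of $PZ^*$. So $A$ has at most $k$ negative eigenvalues. Since also $A\succeq-Z(I-\Pi)Z^*$, its negative part satisfies $\tr A_-\le\tau$. Moreover,
\[
\tr A\ge\rho^2\sum_{j>k}\sigma_j^2-\sum_{j>r}\sigma_j^2
\ge\rho^2\,\frac{r-k}{k}\,\tau+(\rho^2-1)\tau\ge(\kappa-1)\tau .
\]
Hence $\tr(WA)\ge\tr A-(\kappa-1)\tr A_-\ge0$, which means that $\|Z(I-\Pi)\|_W^2\le\rho^2\|Z(I-P)\|_W^2$. The two squared errors are obtained by adding $\|Y-Z\|_W^2$ to these squared norms, so the upper bound follows.

Conversely, let $X=Y=I$ on $\mathbb{R}^{r+k}$ and $M\in\B_r$. Choose a projector $E$ of rank $k$ with $EM=0$, and let $W=I+(\kappa-1)E$. Then $\|I-M\|_W^2\ge\kappa\|E(I-M)\|_{\HS}^2=\kappa k$, whereas $e_k(W)^2=r$. \qed

\section{Conclusion}

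The optimal errors of H\'eas and Herzet can be matched in all the norms of a Hilbert scale by one operator. In the worst case, this multiplies the rank by $(1+o(1))\sqrt{\log\kappa/(2\pi)}$, and the usual Sobolev scale already requires this factor. The factor becomes $\kappa$ for arbitrary weights of the same condition number, and it is unbounded for compact weights of infinite rank. For a fixed loss $\rho>1$, we have determined the order of the necessary rank, but its sharp constant remains open.

\end{document}
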